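# Exact Distributed Bayesian Filtering on Worst-Case Networks Needs Polynomially Long Messages at Every Constant Slowdown

Claude

*Autonomous unpublished manuscript*

**Abstract.** By relaying raw binary observations in $N$-bit messages, each of $N$ robots can keep an exact posterior that includes an observation made $d$ hops away after $d$ steps. We ask how short the messages can be if $\alpha d$ steps are allowed. We study deterministic filters that output the exact posterior given a data-independent set of observations, on worst-case fixed networks, with two target cells and identical sensors. Every fixed $\alpha<2$ requires $\Omega(N/\log^4N)$ bits per message, while $O(\sqrt N\log^2N)$ bits suffice for every fixed $\alpha>2$. For fixed $\alpha\ge2$ and large $N$, $N^{\Omega(1/\alpha^2)}$ bits are still necessary. The lower bounds hold on networks of maximum degree three.

# 1 Introduction

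A team of robots searching for a target must pool its observations over links of limited range and bandwidth. Distributed filters do this by disseminating either measurements or statistics (Hlinka et al.).

The local exchange of observations (LEO) strategy is of the first kind (LEO). Every robot forwards the latest observation it holds from every other robot. On a fixed network an observation then travels $d$ hops in $d$ steps, which is the least delay possible. The same set of observations is the benchmark for decentralized decisions in (Carpentiero et al.). With binary sensors, a LEO message has $N$ bits.

Statistics can be much shorter, because log-likelihoods can be added in transit. On a tree this is exact (Grime and Durrant-Whyte). On a network with cycles, an observation can arrive in several sums and be counted twice. Sending everything through one fusion center avoids this, but a robot may then wait a long time for data from its own vicinity. This suggests a question: *if every delay of LEO may be multiplied by $\alpha$, how short can the messages of an exact filter be?*

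The closest work concerns aggregation over neighborhoods. Cohen and Kaplan approximate distance-weighted aggregates. Sarkar, Zhu and Gao aggregate over approximate neighborhoods in a sensor field at polylogarithmic cost per node. They also show that exact neighborhoods cost $\Omega(N^{3/2})$ in total. That bound prescribes which inputs enter each sum. Here a robot may include any extra observations that make its task easier, and we know of no earlier polynomial lower bound that survives this freedom for every constant $\alpha$.

We consider deterministic filters whose output is the exact posterior given a data-independent set of observations. Let $b(N,\alpha)$ be the worst-case message size in bits for two cells and identical sensors, as defined in Section 2. The contributions are the following.

1. **A threshold at slowdown two.** For fixed $\alpha<2$, $b(N,\alpha)=\Omega(N/\log^4N)$, so LEO is optimal up to logarithms. For fixed $\alpha>2$, $b(N,\alpha)=O(\sqrt N\log^2N)$.
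2. **No constant slowdown gives short messages.** This is the main result. For fixed $\alpha\ge2$ and large $N$, $b(N,\alpha)\ge N^{c_0/\alpha^2}$, where $c_0>0$ is absolute.
3. **The price of polylogarithmic messages.** A slowdown of $O(\log N)$ suffices, and $\Omega((\log N/\log\log N)^{1/5})$ is necessary.

Several tools are borrowed. The small cut and degree reduction used for $\alpha<2$ follow (Abboud et al.). The separation of dense from sparse balls comes from distance oracles (Thorup and Zwick; Pătraşcu and Roditty). The upper bound for large $\alpha$ directly applies sparse covers (Awerbuch and Peleg). Lemma 2 uses the polynomial method for set disjointness (Razborov; Sherstov), with a rescaled form of the dual polynomial of (Špalek). The new construction places many bottlenecks in series inside a graph of high girth. Short messages then force a robot to use observations that cannot have reached it yet.

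# 2 Problem definition

The $N\ge2$ robots form a fixed, connected, undirected network with reliable links. Write $d(i,j)$ for hop distance and $B(i,r)$ for the ball of radius $r$ around $i$. At step $t=1,2,\dots$ each robot receives the messages sent at step $t-1$, observes, outputs a target PDF, and sends a message to each neighbor.

Filters are deterministic. They may be designed with full knowledge of the network, and memory and computation are unrestricted. We write $\log$ for $\log_2$.

## 2.1 Model of Binary Sensor

The target position $X_t$ is a Markov chain on finitely many cells. Robot $j$ observes a bit $z_j(t)$ with
$$P(z_j(t)=1\mid X_t=x)=p_j(x)\in(0,1).$$
Observations are conditionally independent given the trajectory.

In the **basic model** the target is static, there are two equally likely cells, and all robots have $p_j(1)=2/3$ and $p_j(0)=1/3$. If a set of $m$ observations contains $Z$ detections, the posterior odds are $2^{2Z-m}$. For a known set, the posterior therefore determines $Z$.

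## 2.2 Bayesian Filtering from Likelihood Tables

The **table** of a set $S$ of robots at step $\tau$ is
$$\lambda_S^\tau(x)=\sum_{j\in S}\ln P(z_j(\tau)\mid X_\tau=x).$$
Tables of disjoint sets add. In the basic model, the table of a known set is encoded by a count of $O(\log N)$ bits.

**Prediction.** The PDF of step $\tau-1$ is propagated through the transition matrix. For a static target it is unchanged.

**Updating.** The predicted PDF is multiplied by $\exp\lambda_S^\tau$ and normalized.

## 2.3 Slowdown and Message Size

An **exact filter with slowdown $\alpha\ge1$** is one in which robot $i$ outputs, at step $t$, the posterior of $X_t$ given
$$\{z_j(\tau):\ 1\le\tau\le t,\ j\in S_i(\tau,t)\}.$$
The sets $S_i(\tau,t)$ must not depend on the observed values, and they must satisfy
$$j\in S_i(\tau,t)\quad\text{whenever}\quad \alpha\,d(i,j)\le t-\tau. \tag{1}$$

Let $b(N,\alpha)$ be the least $b$ such that every $N$-robot network has such a filter for the basic model with $b$-bit messages. It is nonincreasing in $\alpha$. The delays of LEO are constant, so it needs no time stamps, and $b(N,1)\le N$.

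# 3 Distributed Bayesian Filter via Table Exchange

The target is static throughout this section.

## 3.1 Algorithm for Local Aggregation

An *aggregation of radius $r$* is a fixed schedule that gives each robot $i$ the table, for the starting step, of some set containing $B(i,r)$. Its *load* is the largest total number of tables sent over one link in one direction.

Let $\rho=\lfloor r/2\rfloor$. All sums and broadcasts below run along breadth-first trees.

**(1) Initialization.** All robots start *free*. While some ball $B(c,\rho)$ contains more than $\sqrt N$ free robots, make $c$ a *center* and turn those robots into its *members*. This is done once, offline.

**(2) Exchange.** Steps 2.1–2.3 run in parallel.

**(2.1) Member Step.** Each center $c$ collects the table of $B(c,r+\rho)$ and broadcasts it to $B(c,\rho)$.

**(2.2) Center Step.** Each center $c$ collects the table of its members and broadcasts it to $B(c,r+\rho)$.

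**(2.3) Relay Step.** For each pair of free robots $i,j$ with $d(i,j)\le r$, including $i=j$, fix a relay in $B(i,\rho)\cap B(j,r-\rho)$. Each free $j$ broadcasts its own table to $B(j,r-\rho)$. Each free $i$ then collects one sum over $B(i,\rho)$, to which the relay of $(i,j)$ contributes the table of $j$.

**(3) Output.** A member takes the table from its center in Step 2.1. A free robot adds its sum from Step 2.3 to all tables it received in Step 2.2.

*Proposition 1.* This is an aggregation of radius $r$, with duration at most $2r$ and load at most $4\sqrt N$.

*Proof.* If $i$ is a member of $c$, then $B(i,r)\subseteq B(c,r+\rho)$. If $i$ is free, the tables it adds belong to disjoint sets. Each $j\in B(i,r)$ is either free, and counted in Step 2.3, or a member of a center within $r+\rho$ of $i$, and counted in Step 2.2. The duration is at most $r+2\rho\le2r$.

There are fewer than $\sqrt N$ centers, so Steps 2.1 and 2.2 each have load at most $\sqrt N$. In either phase of Step 2.3, a robot transmits only on behalf of free robots within distance $\rho$, because $r-\rho-1\le\rho$. There are at most $\sqrt N$ of these. (End of proof)

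*Remark (1).* For integers $\kappa,r\ge1$, every graph has a family of connected clusters with the following properties (Awerbuch and Peleg). Each cluster has radius at most $(2\kappa-1)r$, every ball of radius $r$ lies in some cluster, and every vertex lies in at most $2\kappa N^{1/\kappa}$ clusters. Collecting and broadcasting in each cluster gives an aggregation of duration $(4\kappa-2)r$ and load $2\kappa N^{1/\kappa}$.

## 3.2 Algorithm for the Filter

*Theorem 1.* Let $0<\varepsilon\le1$ and let $\kappa\ge1$ be an integer. For any sensors, every network has exact filters with

- (a) slowdown $2(1+\varepsilon)$ and $O(\varepsilon^{-1}\sqrt N\log N)$ tables per message;
- (b) slowdown $(4\kappa-2)(1+\varepsilon)$ and $O(\varepsilon^{-1}\kappa N^{1/\kappa}\log N)$ tables per message.

*Proof.* Let $\gamma=2$ in (a) and $\gamma=4\kappa-2$ in (b). Use the radii $\lfloor(1+\varepsilon)^l\rfloor$ for $l=0,1,\dots$, up to the first that is at least $N$. There are $O(\varepsilon^{-1}\log N)$ of them, and every interval $[d,(1+\varepsilon)d]$ with integer $1\le d<N$ contains one.

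At every step, start one aggregation of each radius. The copies for a given radius are time shifts of one schedule. Together they send, in a single step, at most the load of that schedule over each directed link.

At step $t$, robot $i$ selects one table for each $\tau\le t$. It takes the one of largest radius $r$ with $\gamma r\le t-\tau$, or its own table if there is no such radius. Updating the prior with the selected tables gives an exact posterior. If $j\ne i$ and $\gamma(1+\varepsilon)d(i,j)\le t-\tau$, the selected radius is at least $d(i,j)$. Hence (1) holds. (End of proof)

## 3.3 Lower Bounds on Message Size

From here on we use the basic model. The first lemma turns a filter into a matrix of low rank.

*Lemma 1.* Let $H=(V,E)$ be a graph with $|V|\ge2$, and let $r,r'$ be positive integers with $\alpha r<r'$. Put
$$h=\lceil\log|V|\rceil,\qquad L=\left\lceil\frac{2\alpha rh+1}{r'-\alpha r}\right\rceil .$$
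For every $N\ge(L+3)(|E|+r'|V|)$ there is an $N$-robot network of maximum degree three with the following property. Any exact filter on it with slowdown $\alpha$ and $b$-bit messages yields a matrix $A\in\{0,1\}^{V\times V}$ such that:

- (i) $A(u,v)=1$ if $d_H(u,v)\le r$;
- (ii) $A(u,v)=0$ if $d_H(u,v)\ge r'$;
- (iii) if $U,U'\subseteq V$ are at distance at least $r'$ after a set $F$ of edges is deleted from $H$, then $A[U,U']$ has real rank at most $2r'L|F|\,b$.

*Proof.* To ensure connectivity, join a new vertex to every vertex of $H$ by a path of $r'$ edges. Replace each vertex of the resulting graph by a binary tree of depth at most $h$, with one leaf for each incident edge. Replace each edge by a path of $L$ links between the corresponding leaves. This uses at most $(L+3)(|E|+r'|V|)$ robots. Attach a path to a leaf to reach exactly $N$, and call the network $G$. Identify each $u\in V$ with the root of its tree.

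Put $\Delta=r'L-1$, and set $A(u,v)=1$ exactly when $u\in S_v(1,1+\Delta)$. If $d_H(u,v)\le r$, then
$$\alpha\, d_G(u,v)\le\alpha r(L+2h)\le\Delta,$$
so (1) gives (i).

For (iii), let $\tilde F$ contain one link from each path that replaces an edge of $F$. In $G-\tilde F$, the distance from $U$ to $U'$ is at least $r'L=\Delta+1$. Set all observations to zero except the bits $z_u(1)$ with $u\in U$.

Suppose two choices of these bits produce the same messages on $\tilde F$ during steps $1,\dots,\Delta$. By induction on $t\le\Delta+1$, every robot at distance at least $t$ from $U$ in $G-\tilde F$ has the same history up to step $t$ in both runs. So the robots of $U'$ have at most $2^{2|F|\Delta b}$ possible joint outputs at step $\Delta+1$.

These outputs determine the counts $\sum_{u\in U}A(u,v)z_u(1)$ for $v\in U'$. If $A[U,U']$ has rank $R$, varying the bits of $R$ independent rows gives $2^R$ different count vectors. Thus $R\le2|F|\Delta b$. The case $F=\emptyset$ gives (ii). (End of proof)

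### 3.3.1 Proof for slowdown below two

*Theorem 2.* For fixed $1\le\alpha<2$, $b(N,\alpha)=\Omega(N/\log^4N)$, even on networks of maximum degree three.

*Proof.* Fix an integer $w$ with $\alpha(2w+1)<4w+1$, and take $r=2w+1$ and $r'=4w+1$. The graph $H$ has $m$ edges $l^-l^+$, for $1\le l\le m$, and two vertices $u_I,v_I$ for each nonempty $I\subseteq\{1,\dots,m\}$. Whenever $l\in I$, join $u_I$ to $l^-$ and $v_I$ to $l^+$ by paths of $w$ edges.

The distance from $u_I$ to $v_{I'}$ is $r$ if $I\cap I'\ne\emptyset$, and at least $r'$ otherwise. By (i) and (ii), $A(u_I,v_{I'})$ is the indicator that $I$ meets $I'$.

The disjointness matrix on all subsets is a tensor power of an invertible $2\times2$ matrix. Subtracting it from the all-ones matrix leaves rank at least $2^m-1$, and the row and column of the empty set are then zero. Our submatrix of $A$ therefore has rank $2^m-1$.

The $m$ edges $l^-l^+$ separate all $u_I$ from all $v_{I'}$, and $L=O(m)$. So (iii) gives $b=\Omega(2^m/m^2)$. Lemma 1 needs $O(m^22^m)$ robots, so we may take $m\le\log N$ with $2^m=\Omega(N/\log^2N)$. (End of proof)

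### 3.3.2 Proof for every constant slowdown

For larger $\alpha$, conditions (i) and (ii) leave many entries of $A$ undetermined. We therefore need a bottleneck at which *every* bounded matrix of low rank confuses intersecting sets with disjoint ones. The next lemma, proved in the Appendix, provides one.

*Lemma 2.* Let $K\ge1$ be an integer, $\ell=896K^3$ and $Q=8\ell^\ell$. Let $s$ be a power of two with $n=(s/2)^{4K}\ge Q^2$, and let $\Gamma=\mathbb F_2^{\log n}$. There are a set $W$ of size $s^2$, subsets $\Sigma(a)\subseteq W$ for $a\in\Gamma$, and probability distributions $\nu_0,\nu_1$ on $\Gamma$ such that:

- (a) $\Sigma(a)\cap\Sigma(a+\delta)$ is empty if $\nu_0(\delta)>0$, and nonempty if $\nu_1(\delta)>0$;
- (b) every $Y\in[0,1]^{\Gamma\times\Gamma}$ of rank at most $R$ satisfies
$$\Big|\mathbb E_{\delta\sim\nu_1}Y(a,a+\delta)-\mathbb E_{\delta\sim\nu_0}Y(a,a+\delta)\Big|\le\frac1{2K}+2Q\Big(\frac Rn\Big)^{1/4},$$
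where both expectations are also over an independent uniform $a\in\Gamma$.

*Theorem 3.* There are absolute constants $c_0,C_0>0$ such that, if $\alpha\ge2$ and $\log N\ge C_0\alpha^5\log\alpha$, then
$$b(N,\alpha)\ge N^{c_0/\alpha^2}.$$
This holds even on networks of maximum degree three.

*Proof.* Put
$$K=\lceil4\alpha\rceil,\qquad r=4K+1,\qquad r'=2K(K+1).$$
Then $r'\ge2\alpha r$, so $L\le2h+1$ in Lemma 1. Take the objects of Lemma 2. The value of $s$ is chosen in Step 5.

**Step 1: the base graph.** For $D,g\ge3$ there is a $D$-regular graph of girth at least $g$ with at most $D^g$ vertices (Erdős and Sachs). Take $D=(K+1)n$ and $g=2r'+1$. The bipartite double cover of this graph also has girth at least $g$. Decompose it into $D$ perfect matchings, indexed by pairs $(k,a)$ with $0\le k\le K$ and $a\in\Gamma$.

Let the layers $V_0,\dots,V_{K+1}$ be disjoint copies of its two sides, taken alternately. Join $V_k$ to $V_{k+1}$ by the matchings $(k,a)$, and give the edges of matching $(k,a)$ the *label* $a$. Distinct edges of this layered graph come from distinct edges of the cover. A cycle thus maps to a closed trail, so the girth still exceeds $2r'$.

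Now split each vertex of $V_k$, for $1\le k\le K$, into two vertices joined by an edge, called a *gate*. One end keeps the edges toward $V_{k-1}$, and the other keeps those toward $V_{k+1}$. The resulting graph $\Lambda$ has girth greater than $2r'$.

A *route* is a forward path in $\Lambda$ from $V_0$ to $V_{K+1}$. It has $K$ gates and $K+1$ labelled edges, with labels $a_0,\dots,a_K$. It is determined by its labels together with its first vertex, or with any one of its gates. Its *differences* are $\delta_k=a_{k-1}+a_k$ for $1\le k\le K$.

**Step 2: the graph $H$.** For each *color* $\sigma=(\sigma_1,\dots,\sigma_K)\in W^K$, take a copy of $\Lambda$. In this copy, keep an edge with label $a$ between $V_k$ and $V_{k+1}$ only if
$$\sigma_k\in\Sigma(a)\quad\text{and}\quad\sigma_{k+1}\in\Sigma(a).$$
Conditions on $\sigma_0$ and $\sigma_{K+1}$ are void, and all gates are kept.

For each $u\in V_0\cup V_{K+1}$, add a *terminal* joined to every copy of $u$ by a path of $K$ edges, called a *leg*. This defines $H$. A path in $H$ can change color only by passing through a terminal. Let $A$ be the matrix given by Lemma 1.

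**Step 3: three properties of $A$.** We first record a consequence of the girth. Consider a path in $H$ of length less than $r'$ between the two terminals of a route. Forgetting colors and legs turns it into a walk in $\Lambda$ between the ends of the route. The edges of $\Lambda$ on walks of length at most $r'$ from a fixed vertex form a tree. Hence

$(*)$ such a path crosses a copy of every edge of the route, including the gates, and its first crossings occur in the order of the route.

*First, if all differences of a route lie in the support of $\nu_1$, then $A=1$ on its terminals.* By Lemma 2(a) we can choose $\sigma_k\in\Sigma(a_{k-1})\cap\Sigma(a_k)$ for every $k$. The whole route is present in color $\sigma$. Its terminals are within distance $2K+(2K+1)=r$, and (i) applies.

*Second, if all differences lie in the support of $\nu_0$, then $A=0$ on its terminals.* Suppose a path of length less than $r'$ joins them. By $(*)$, it first crosses the labelled edges of the route in order, in some colors $\sigma^{(0)},\dots,\sigma^{(K)}$. We have $\sigma_k^{(k-1)}\in\Sigma(a_{k-1})$ and $\sigma_k^{(k)}\in\Sigma(a_k)$, and these two sets are disjoint.

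The path therefore changes color at least $K$ times. Each change uses two legs, and there is one more leg at each end. Its length is at least $K(2K+2)=r'$, a contradiction. So (ii) applies.

*Third, $A$ has low rank across each gate $J$.* Let $U_J$ and $U_J'$ be the sets of first and last terminals of routes through $J$. Any $u\in U_J$ and $v\in U'_J$ are the terminals of a single route through $J$. By $(*)$, deleting the $|W|^K=s^{2K}=4^K\sqrt n$ copies of $J$ leaves these sets at distance at least $r'$. By (iii),
$$\operatorname{rank}A[U_J,U'_J]\le R:=2r'L\,4^K\sqrt n\;b. \tag{2}$$

**Step 4: changing one difference at a time.** For $0\le k\le K$, draw a random route as follows. Its first vertex and $a_0$ are uniform. The differences $\delta_1,\dots,\delta_k$ have law $\nu_0$, and the remaining differences have law $\nu_1$. All these choices are independent. Let $e_k$ be the mean of $A$ on the terminals of this route. Step 3 gives $e_0=1$ and $e_K=0$.

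Fix $1\le k\le K$. For fixed labels, the first vertex and the gate $J$ in layer $k$ determine each other. For fixed differences, so do $a_0$ and $a_{k-1}$. We may therefore generate the routes for $e_{k-1}$ and $e_k$ by drawing $J$ and $a_{k-1}$ uniformly, independently of each other and of the differences.

The first terminal is a function of $(J,a_{k-1},\delta_1,\dots,\delta_{k-1})$. The last terminal is a function of $(J,a_k,\delta_{k+1},\dots,\delta_K)$. Let $Y_J(a_{k-1},a_k)$ be the average of $A$ over all differences other than $\delta_k$. Their laws are the same for $e_{k-1}$ and $e_k$. By independence,
$$Y_J=P\,A[U_J,U'_J]\,P'^{\top}$$
for row-stochastic matrices $P$ and $P'$. So $Y_J$ has entries in $[0,1]$, and it has rank at most $R$ by (2).

Apply Lemma 2(b) and average over $J$:
$$|e_{k-1}-e_k|\le\frac1{2K}+2Q(R/n)^{1/4}.$$
Summing over $k$ gives $R\ge n/(4KQ)^4$, that is,
$$b\ \ge\ \frac{\sqrt n}{2r'L\,4^K(4KQ)^4}. \tag{3}$$

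**Step 5: parameters.** We have $D\le n^2$, $s^{2K}\le n$ and $g=O(K^2)$. So $H$ has $n^{O(K^2)}$ vertices and edges, and $L=O(K^2\log n)$. Lemma 1 thus applies whenever $N\ge n^{C_1K^2}$, for an absolute constant $C_1$.

Choose the largest power of two $s$ for which this inequality holds. Doubling $s$ multiplies $n$ by $2^{4K}$, so
$$\log n\ge\frac{\log N}{C_1K^2}-4K.$$
Also $\log Q=O(K^3\log K)$. If $C_0$ is large enough, the hypothesis on $N$ therefore ensures three things: $n\ge Q^2$, $\log n\ge\log N/(2C_1K^2)$, and the denominator of (3) is at most $n^{1/4}$. Hence
$$b\ge n^{1/4}\ge N^{1/(8C_1K^2)}.$$
Since $K\le5\alpha$, the theorem follows. (End of proof)

*Corollary.* A slowdown $\alpha=O(\log N)$ allows $b(N,\alpha)=O(\log^3N)$. Conversely, if $b(N,\alpha_N)$ is polylogarithmic in $N$, then $\alpha_N=\Omega((\log N/\log\log N)^{1/5})$.

*Proof.* For the first claim, use Theorem 1(b) with $\kappa=\lceil\log N\rceil$ and $\varepsilon=1$. For the second, let $\alpha^*$ be a small constant multiple of $(\log N/\log\log N)^{1/5}$. For large $N$, Theorem 3 applies to $\alpha^*$ and gives $b(N,\alpha^*)\ge2^{(\log N)^{3/5}}$. Monotonicity in $\alpha$ finishes the proof. (End of proof)

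*Remark (2).* Lemma 1 only needs to recover a detection count from each output. Theorems 2 and 3 therefore still hold if the natural log-odds may be reported with an additive error smaller than $\ln2$.

# 4 Extension to a Moving Target

*Theorem 4.* Theorem 1 holds for every Markov target on finitely many cells. Theorems 2 and 3 hold if the target of the basic model switches cell at each step with any fixed probability other than $1/2$.

*Proof.* The filter of Theorem 1 holds one table for each past step. Running prediction and updating through these tables in time order gives the exact posterior of $X_t$, and no message changes. Once the aggregation of largest radius for step $\tau$ has finished, its table covers all robots. It can then be absorbed into a time-aligned PDF, as in (LEO).

For the lower bounds, fix all observations made after step 1. A robot's output is obtained from the posterior of $X_1$, given the step-1 observations it uses, by a fixed sequence of predictions and updates. Up to normalization, each of these is multiplication by an invertible matrix. The output therefore still determines the number of detections used from step 1. This is the only property of the target needed in Lemma 1. (End of proof)

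# 5 Discussion

In the worst case, nothing improves on LEO by more than logarithmic factors until its delays are doubled. Beyond that point, tables give polynomial savings, but no constant slowdown makes the messages subpolynomial.

The bounds do not match for large $\alpha$. The exponent of $N$ lies between $\Omega(1/\alpha^2)$ and $O(1/\alpha)$, and the threshold case $\alpha=2$ is also open. The lower bounds use specially constructed networks and guarantee (1). They do not address particular geometric deployments, or filters that only aim at a comparable estimation error.

# Appendix

*Proof of Lemma 2.* Put $q=4K$ and $\theta=56K$, so that $\ell=\theta q^2$. The assumption $n\ge Q^2$ implies $s>\ell$.

**A signed measure that annihilates polynomials.** Let
$$\mathcal T=\{0,1\}\cup\{\theta i^2:1\le i\le q-1\}.$$
For $m\in\mathcal T$, let $\psi(m)$ be proportional to $1/\prod_{m'\in\mathcal T\setminus\{m\}}(m-m')$, normalized so that $\psi(0)=1$. Set $\psi=0$ outside $\mathcal T$. Since $|\mathcal T|=q+1$, Lagrange interpolation gives
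$$\sum_m\psi(m)p(m)=0\quad\text{for every polynomial }p\text{ of degree less than }q. \tag{4}$$
Direct computation gives
$$|\psi(\theta i^2)|=\frac1{\theta i^2-1}\prod_{\substack{1\le j\le q-1\\ j\ne i}}\frac{j^2}{|i^2-j^2|}
=\frac{2}{\theta i^2-1}\cdot\frac{((q-1)!)^2}{(q-1-i)!\,(q-1+i)!}\le\frac4{\theta i^2}.$$
These terms sum to at most $7/\theta=1/(8K)$. By (4) with $p=1$, also $|\psi(1)+1|\le1/(8K)$. Therefore
$$\sum_m\big|\psi(m)-\mathbf 1_{m=0}+\mathbf 1_{m=1}\big|\le\frac1{4K}. \tag{5}$$
In particular, $|\psi|\le2$ and $\sum_m|\psi(m)|\le3$.

**A function with small Fourier coefficients.** Let $\Omega=(\mathbb F_2^{\log s})^s$, viewed as words of $s$ letters. Let $\mu(\omega)$ be the number of zero letters of $\omega$. For uniform $\omega$ and $m\le\ell$,
$$\beta_m:=P(\mu=m)=\binom sm s^{-m}(1-1/s)^{s-m}\ge\frac{1}{4m^m}\ge\frac2Q,$$
where $0^0=1$. So $\varphi(\omega)=\psi(\mu(\omega))/\beta_{\mu(\omega)}$ satisfies $|\varphi|\le Q$.

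Let $\chi$ be a character of $\Omega$ that is nontrivial on exactly $j$ letters. Given the set $Z$ of positions of zero letters, the mean of $\chi$ is the product of $(s\mathbf 1_{l\in Z}-1)/(s-1)$ over those $j$ positions $l$. Given $\mu=m$, the set $Z$ is a uniform $m$-subset. Hence $\mathbb E[\chi\mid\mu=m]$ is a polynomial in $m$ of degree at most $j$, and it depends on $\chi$ only through $j$.

By (4), $\hat\varphi(\chi)=\sum_m\psi(m)\,\mathbb E[\chi\mid\mu=m]$ vanishes when $j<q$. When $j\ge q$, at least $(s-1)^q\ge n$ characters share the same coefficient. Parseval's identity then gives $\hat\varphi(\chi)^2\le Q^2/n$ for every $\chi$, and
$$\sum_\chi\hat\varphi(\chi)^4\le Q^4/n. \tag{6}$$

**Restriction to a random linear code.** Let $\xi:\Gamma\to\Omega$ be a uniformly random $\mathbb F_2$-linear map, and put $f=\varphi\circ\xi$. Then
$$\sum_\chi\hat f(\chi)^4=\mathbb E_{\delta,\delta',\delta''}\,f(\delta)f(\delta')f(\delta'')f(\delta+\delta'+\delta'').$$
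Three uniform elements of $\Gamma$ are linearly dependent with probability at most $7/n$. When they are independent, their images under $\xi$ are independent and uniform. By (6), the mean of the sum over $\xi$ is at most $8Q^4/n$. So, with probability at least $1/2$,
$$\sum_\chi\hat f(\chi)^4\le16Q^4/n. \tag{7}$$

For $m\in\mathcal T$, let $\gamma_m$ be the fraction of $\delta\in\Gamma$ with $\mu(\xi(\delta))=m$. The element $\delta=0$ does not contribute, because $s\notin\mathcal T$. The images of nonzero elements are uniform and pairwise independent, so
$$\mathbb E(\gamma_m/\beta_m-1)^2\le\frac1{n\beta_m}+\frac1{n^2}\le\frac Qn\le\frac1Q .$$
By Markov's inequality, with probability at least $2/3$,
$$\sum_{m\in\mathcal T}|\psi(m)|\,|\gamma_m/\beta_m-1|\le\frac9{\sqrt Q}\le\frac1{4K}. \tag{8}$$
Fix a map $\xi$ satisfying both (7) and (8).

By (5) and (8), $\gamma_0$ and $\gamma_1$ are positive. For $m=0,1$, let $\nu_m$ be uniform on $\{\delta:\mu(\xi(\delta))=m\}$. Let $W$ be the set of pairs (position, letter), and put
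$$\Sigma(a)=\{(l,\xi(a)_l):1\le l\le s\}.$$
Then $|\Sigma(a)\cap\Sigma(a+\delta)|=\mu(\xi(\delta))$, which proves (a).

**Matrices of low rank.** For $m\in\mathcal T$, the function $f/n$ is constant on the set $\{\delta:\mu(\xi(\delta))=m\}$ and has total mass $\psi(m)\gamma_m/\beta_m$ there. It vanishes outside these sets. So (5) and (8) give
$$\|f/n-(\nu_0-\nu_1)\|_1\le\frac1{2K}.$$
The left side of (b) is therefore at most $1/(2K)+|\langle Y/n,\Phi\rangle|$, where $\Phi(a,a')=f(a+a')/n$.

The symmetric matrix $\Phi$ has eigenvalues $\hat f(\chi)$. By (7), its Schatten 4-norm is at most $2Qn^{-1/4}$. The matrix $Y/n$ has at most $R$ nonzero singular values, whose squares sum to at most 1. Its Schatten $4/3$-norm is thus at most $R^{1/4}$. Hölder's inequality for Schatten norms gives
$$|\langle Y/n,\Phi\rangle|\le2Q(R/n)^{1/4},$$
which proves (b). (End of proof)
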